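# Speed-Robust Scheduling with Several Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In speed-robust scheduling, jobs are packed into bags before the speeds of the $m$ machines are known, and the bags are then scheduled without being split. Earlier positive results, with or without speed predictions, describe a machine by one speed. We study machines with a separate unknown speed for each of $d$ resources, for fixed $d\ge2$.

Suppose that the demands of each job differ by at most a factor $\Lambda$. For $m\ge\max\{d,3\}$, $0<\epsilon\le m$ and $\Lambda$ above a constant, we show that
$$\Theta\big((m/\epsilon+\epsilon^{-(d-1)/2})\log^{d-1}\Lambda\big)$$
bags are necessary and sufficient for a $(1+\epsilon)$-approximation of the makespan under all speeds. For arbitrary jobs, no bounded number of bags gives bounded robustness. However, suppose that the speeds of each machine are within a known factor $\eta$ of one predicted value. Then the same bound holds with $\eta$ in place of $\Lambda$, provided that $\eta\ge1/\epsilon$ or $d=2$, and otherwise up to a factor polylogarithmic in $1/\epsilon$.

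The main tool is a theorem on convex functions. Any weighted point set in $[0,1]^D$ can be merged into $O(N)$ barycenters so that the average of every convex $1$-Lipschitz function changes by $O(N^{-2/D})$.

## 1 Introduction

Work must often be grouped before the machines that will process it are known. Stein and Zhong [18] modeled this as a two-stage problem: jobs are first packed into bags, and the bags are assigned once the number of machines is revealed. Eberle et al. [7] extended the model to unknown speeds. They showed that $b\ge m$ bags give an approximation ratio of $1+(m-1)/b$ for all speeds. Better bounds are known for small or equal jobs [7, 15]. Stochastic variants [3, 8] and the total completion time objective [4] have also been studied.

Balkanski, Ou, Stein and Wei [1] added predictions of the speeds. With $m$ bags, they obtain the ratio $\min\{\eta^2(1+\alpha),\,2+2/\alpha\}$ for any $\alpha\in(0,1)$, where $\eta$ is the prediction error.

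These results treat a job as one number and a machine as one speed. In the data centers that motivate the model, a job uses processor time, memory bandwidth and network bandwidth, and each can slow down separately. Machines with one speed per resource have been studied in online scheduling [9]. For bags, the only related result that we know of is negative: Eberle et al. [7] observe that $m$ bags give no guarantee on unrelated machines. We ask:

> *When every machine has several uncertain speeds, how many bags are needed for a given approximation ratio, and how does this number depend on the prediction error?*

**Our results.** Throughout, the number $d\ge2$ of resources is fixed, $D=d-1$, and hidden constants depend only on $d$. The *skew* of a job is the ratio of its largest demand to its smallest.

**Theorem (Theorem 3 restated).** *Let $m\ge\max\{d,3\}$, $0<\epsilon\le m$ and $\Lambda\ge\Lambda_0(d)$. For jobs of skew at most $\Lambda$, the worst-case number of bags needed for $(1+\epsilon)$-robustness is $\Theta\big((m/\epsilon+\epsilon^{-D/2})\log^D\Lambda\big)$.*

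The bound is tight in $m$, $\epsilon$ and $\Lambda$ simultaneously, and the bags can be computed in expected polynomial time. We also prove the following. The lower bounds assume the same parameter ranges.

- For arbitrary jobs, one predicted speed per machine and a known error bound $\eta$, the number of bags grows as $\log^D\eta$ (Theorem 4).
- In that setting, with exactly $m$ bags and $m$ at least a large constant times $\log^D\eta$, the optimal ratio is $\Theta(\log^D\eta)$ (Corollary 1). Requiring consistency below $2$ raises it to $\Omega(\eta^2)$ (Proposition 1).
- For bounded skew and $\epsilon\le1$, exact consistency multiplies the term $\epsilon^{-D/2}$ by $m$ (Theorem 5). It therefore costs only a constant factor when $d\le3$, and up to a factor $\Theta(m)$ when $d\ge4$.
- For a fixed number $m\ge3$ of unrelated machines with unknown speeds, skew at most $\Lambda$ and $\epsilon\le1$, the answer is $\Theta((\log\Lambda/\sqrt\epsilon)^{m-1})$ (Corollary 2).

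| Setting | Lower bound | Upper bound |
|---|---|---|
| Skew $\le\Lambda$, all speeds | $(m/\epsilon+\epsilon^{-D/2})\log^D\Lambda$ | same |
| Skew $\le\Lambda$, all speeds, $1$-consistent, $\epsilon\le1$ | $m(1/\epsilon+\epsilon^{-D/2})\log^D\Lambda$ | same |
| All jobs, one prediction per machine, error $\le\eta$ | $(m/\epsilon+\epsilon^{-D/2})\log^D\eta$ | $(m/\epsilon)\log^D\eta+\epsilon^{-D/2}\log^D(\eta+1/\epsilon)$ |

*Table 1. Number of bags for a $(1+\epsilon)$-approximation, up to constant factors.*

**Technical overview.** The standard approach in vector scheduling [5] groups jobs whose directions agree up to $\epsilon$. This creates $\epsilon^{-D}$ classes. Our main task is to halve the exponent.

By linear programming duality, the loss from bagging is governed by the gap in Jensen's inequality for a convex function of the job directions. The adversary chooses this function through the speeds. For one known function, $\epsilon^{-D/2}$ parts suffice. This is the phenomenon behind Dudley's approximation of convex bodies [6] and the channel quantization bound of Kartowsky and Tal [10]. We need one partition that works for all convex Lipschitz functions and for an arbitrary distribution of directions. Partitions of low crossing number [13], as used for zonotopes [14], handle functions with two linear pieces. Here the number of pieces grows with $m$.

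We draw bags one at a time from a minimax distribution, whose value we bound using Minty's map $x\mapsto x+\nabla f(x)$ [16]. For each scale $\tau$ separately, we then count the bags whose gap exceeds $\tau$. Bronshtein's entropy bound [2] makes the resulting errors summable when $D\ge3$. The cases $D\le2$ have direct constructions.

## 2 Preliminaries

Job $j$ has a nonzero demand vector $p_j\in\mathbb R_{\ge0}^d$, and $p(S)=\sum_{j\in S}p_j$. Machine $i$ has speed $s_{ik}\in(0,\infty]$ for resource $k$. If machine $i$ receives the job set $S_i$, its *load* is the vector $p(S_i)$. The makespan is $\max_{i,k}p(S_i)_k/s_{ik}$.

The *ratio* of a partition into bags, for given speeds, is the best makespan with unsplit bags divided by the best makespan with individual jobs. As in [1, 7], the second stage is thus assumed to be solved optimally. A partition is *$\rho$-robust* if its ratio is at most $\rho$ for all speeds. It is *$c$-consistent* if its ratio is at most $c$ for the predicted speeds $\hat s_{ik}$.

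Predictions are *uniform* if $\hat s_{ik}=\hat s_i$ for all $k$, so that there is one predicted value per machine, as in [1]. The *error* is $\max_{i,k}\max\{s_{ik}/\hat s_{ik},\,\hat s_{ik}/s_{ik}\}$.

Let $\mathcal F$ be the set of convex functions on $\mathbb R^D$ whose subgradients lie in $[-1,1]^D$. For a set $B$ of points $x_j\in[0,1]^D$ with weights $w_j>0$, define
$$w(B)=\sum_{j\in B}w_j,\qquad x_B=\frac1{w(B)}\sum_{j\in B}w_jx_j,\qquad \operatorname{gap}_f(B)=\sum_{j\in B}w_j\big(f(x_j)-f(x_B)\big).$$
For $f\in\mathcal F$ we have $0\le\operatorname{gap}_f(B)\le D\,w(B)$.

## 3 Few Bags are not Robust

The bounded robustness of [1] does not survive the addition of a second resource.

**Proposition 1.** *For $m\ge2$, there are jobs and uniform predictions with the following property. For every $\eta\ge1$, every partition into $m$ bags with consistency below $2$ has ratio at least $\eta^2/3$ for some speeds of error $\eta$.*

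*Proof.* We use two resources. Take $m$ jobs $(1,0)$, $m$ jobs $(0,1)$, and predicted speeds $1$. Consistency below $2$ forbids two equal jobs in a bag, so every bag has demand $(1,1)$. Give $\lfloor m/2\rfloor$ machines the speeds $(\eta,1/\eta)$ and the others $(1/\eta,\eta)$. Every bag takes time $\eta$ on every machine, while the optimum is at most $3/\eta$. ∎

Additional bags help, but only at the following rates.

**Theorem 1.** *There is a constant $\Lambda_0(d)$ such that the following holds for $m\ge\max\{d,3\}$ and $\Lambda\ge\Lambda_0(d)$. Each statement below is true for some jobs of skew at most $\Lambda$ and some predictions, which are uniform in (a) and (b).*

*(a) Every partition into $b$ bags has ratio $\Omega(m\log^D\Lambda/b)$ for some speeds of error at most $\Lambda$.*

*(b) Given $0<\epsilon\le m$, every partition with ratio at most $1+\epsilon$ for all speeds of error at most $\Lambda$ has $\Omega((m/\epsilon+\epsilon^{-D/2})\log^D\Lambda)$ bags.*

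*(c) Given $0<\epsilon\le1$, every $1$-consistent and $(1+\epsilon)$-robust partition has $\Omega(m(1/\epsilon+\epsilon^{-D/2})\log^D\Lambda)$ bags.*

The proof is in Appendix A. The hard jobs lie on the surface $\prod_kp_k=1$, and the adversary can choose speeds under which any one region of this surface dominates the cost. Letting $\Lambda\to\infty$ in (a) shows that no number of bags depending only on $m$ and $d$ gives bounded robustness for arbitrary jobs.

## 4 The Algorithm

The algorithm is built on the following theorem.

**Theorem 2 (Merging).** *Let $D\ge1$ and $N\ge1$ be integers. Any finite set of points in $[0,1]^D$ with total weight $W$ has a partition $\mathcal B$ into $O(N)$ bags such that every bag with at least two points has weight at most $2W/N$, and*
$$\sum_{B\in\mathcal B}\operatorname{gap}_f(B)=O(WN^{-2/D})\qquad\text{for all }f\in\mathcal F.$$

The exponent is optimal, as a fine uniform grid and $f(x)=\|x\|_2^2/2$ on the cube show.

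To apply the theorem to jobs with positive demands, let $w_j=\max_kp_{jk}$ be the *weight* of job $j$. Let $k^*$ be the first resource attaining this maximum, and let $t_k=\lfloor\log_2(w_j/p_{jk})\rfloor$. The *cell* of the job is $(k^*,t_1,\dots,t_d)$. Jobs of skew at most $\Lambda$ occupy at most $d\log_2^D(2\Lambda)$ cells.

Within a cell, we represent job $j$ by the point
$$x_j=(2^{t_k}p_{jk}/w_j)_{k\ne k^*}\in[1/2,1]^D.$$
After rescaling and reordering the resources, a bag $B$ inside the cell has demand $w(B)\,(x_B,1)$.

> **Algorithm Pack**
>
> **Input:** $\epsilon>0$ and a job set $G$ divided into $q$ pieces, each contained in one cell.
>
> 1. Set $u=\epsilon\,w(G)/m$.
> 2. Put each job of weight greater than $u$ in its own bag, and remove it from its piece.
> 3. Partition each remaining piece $A$ by Theorem 2, with $N=\lceil\epsilon^{-D/2}+w(A)/u\rceil$.

### 4.1 Analysis of the merging step

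We prove Theorem 2 here for $D\ge3$, and in Appendix B for $D\le2$. In all cases, scale the weights so that $W=N$, and make every point of weight at least $1$ a singleton bag. There are at most $N$ such bags, and their gaps are zero. It remains to partition the other points into $O(N)$ bags of weight at most $2$ with total gap $O(N^{1-2/D})$.

Call a bag *admissible* if $1\le w(B)<2$. We first find one random bag that is good for every function in expectation.

**Lemma 1.** *Let $R$ be a set of points, each of weight less than $1$, with total weight $V\ge1$. There is a distribution over admissible bags $B\subseteq R$ such that $\mathbb E[\operatorname{gap}_f(B)]=O(V^{-2/D})$ for every $f\in\mathcal F$.*

*Proof.* For a family $g=(g_j)_{j\in R}$ of vectors in $[-1,1]^D$, let
$$\Gamma(B,g)=\sum_{j\in B}w_j\langle g_j,x_j-x_B\rangle.$$
If each $g_j$ is a subgradient of $f$ at $x_j$, then $\operatorname{gap}_f(B)\le\Gamma(B,g)$. The function $\Gamma$ is linear in $g$, and $g$ ranges over a cube. By the minimax theorem, it suffices to find, for each fixed $g$, an admissible $B$ with $\Gamma(B,g)=O(V^{-2/D})$.

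The points $z_j=x_j+g_j$ lie in $[-1,2]^D$. Cut this cube into $r^D$ equal subcubes, where $r=\lfloor V^{1/D}\rfloor$. Some subcube, with center $z$, contains points $z_j$ of total weight at least $1$. Choose an admissible $B$ among them. Since $\sum_{j\in B}w_j(x_j-x_B)=0$,
$$\Gamma(B,g)=\sum_{j\in B}w_j\Big(\langle z_j-z,\,x_j-x_B\rangle-\|x_j-x_B\|_2^2\Big)\le\frac14\sum_{j\in B}w_j\|z_j-z\|_2^2=O(r^{-2}).\qquad∎$$

To pass from one function to all functions, we use Bronshtein's theorem in the following form.

**Lemma 2 ([2]).** *For $0<\tau\le2D$, there is a set $\mathcal N_\tau$ of at most $\exp(C\tau^{-D/2})$ functions, with $C=C(D)$, such that for every $f\in\mathcal F$ the function $f-f(0)$ is uniformly within $\tau/16$ of a member of $\mathcal N_\tau$ on $[0,1]^D$.*

*Proof of Theorem 2 for $D\ge3$.* While the remaining weight is at least $1$, draw a bag from the remaining points by Lemma 1 and remove it. This produces at most $N$ bags $B_1,B_2,\dots$. The leftover points form one more bag, whose gap is at most $D$.

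Write $\mathbb E_s$ and $\Pr_s$ for expectation and probability conditioned on the draws before draw $s$. Each draw reduces the remaining weight by at least $1$. Hence, for every outcome and every $f\in\mathcal F$,
$$\sum_s\mathbb E_s[\operatorname{gap}_f(B_s)]=O\Big(\sum_{v=1}^Nv^{-2/D}\Big)=O(N^{1-2/D}).\tag{1}$$

Let $\tau_0=N^{-2/D}$, and let $\tau$ range over the values $\tau_0,2\tau_0,4\tau_0,\dots$ that are at most $2D$. Fix $\tau$ and $f'\in\mathcal N_\tau$. Let $X_s$ be the indicator of $\operatorname{gap}_{f'}(B_s)>3\tau/4$, and let $\pi_s=\mathbb E_s[X_s]$. Both are zero after the process stops.

We have $\mathbb E_s[e^{X_s}]=1+(e-1)\pi_s\le e^{2\pi_s}$, so $\exp(\sum_s(X_s-2\pi_s))$ has expectation at most $1$. By Markov's inequality,
$$\sum_sX_s\le2\sum_s\pi_s+C'\tau^{-D/2}\tag{2}$$
fails with probability at most $\exp(-C'\tau^{-D/2})$. For a large enough constant $C'$, we have $\sum_\tau\exp(-(C'-C)\tau^{-D/2})\le1/2$. So with probability at least $1/2$, (2) holds for all $\tau$ and all $f'\in\mathcal N_\tau$. Fix such an outcome.

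Now take any $f\in\mathcal F$ and its approximation $f'\in\mathcal N_\tau$. Their gaps on an admissible bag differ by at most $\tau/4$. Therefore (2) gives
$$\#\{s:\operatorname{gap}_f(B_s)>\tau\}\le2\sum_s\Pr\nolimits_s[\operatorname{gap}_f(B_s)>\tau/2]+C'\tau^{-D/2}.\tag{3}$$
Every $a\in[0,2D]$ satisfies
$$a\le\tau_0+\sum_\tau\tau\,\mathbf 1[a>\tau]\qquad\text{and}\qquad\sum_\tau\tau\,\mathbf 1[a>\tau/2]\le4a.$$
Multiplying (3) by $\tau$ and summing over $\tau$ yields
$$\sum_s\operatorname{gap}_f(B_s)\le N\tau_0+8\sum_s\mathbb E_s[\operatorname{gap}_f(B_s)]+C'\sum_\tau\tau^{1-D/2}.$$
The first term equals $N^{1-2/D}$, and the second is bounded by (1). Since $D\ge3$, the last is a decreasing geometric series of order $\tau_0^{1-D/2}=N^{1-2/D}$. ∎

### 4.2 Analysis of the algorithm's robustness

The next lemma turns small gaps into a schedule.

**Lemma 3.** *Pack creates $O(m/\epsilon+q(1+\epsilon^{-D/2}))$ bags, each contained in one piece. Let $S_1,\dots,S_m$ be any assignment of $G$ to the machines. Then the bags can be assigned so that each machine $i$ receives*

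- *regular bags whose total demand is at most $p(S_i)$ in every coordinate, and*
- *extra bags whose total weight is $O(\epsilon)\,w(S_i)$.*

*Proof.* Step 2 creates at most $m/\epsilon$ bags, and the values $w(A)/u$ in Step 3 sum to at most $m/\epsilon$. This gives the count. The jobs of Step 2 stay on their machines as regular bags. Every other bag has weight at most $2u$.

*A fractional assignment.* Fix a piece $A$ from Step 3. Consider the linear program that assigns fractions $z_{iB}\ge0$ of its bags subject to
$$\sum_iz_{iB}\le1,\qquad\sum_Bz_{iB}\,p(B)\le p(A\cap S_i),$$
and minimizes the unassigned weight $\sum_Bw(B)(1-\sum_iz_{iB})$.

We work in the rescaled coordinates of the cell and dualize the load constraints. For some vectors $y_i\in\mathbb R^d_{\ge0}$, the optimum equals
$$\sum_Bw(B)\varphi(x_B)-\sum_i\sum_{j\in A\cap S_i}w_j\langle y_i,(x_j,1)\rangle,\qquad\text{where }\varphi(x)=\min\Big\{1,\ \min_i\langle y_i,(x,1)\rangle\Big\}.$$
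This is at most $\sum_Bw(B)\varphi(x_B)-\sum_{j\in A}w_j\varphi(x_j)$.

If $\|y_i\|_1\ge2$, then $\langle y_i,(x,1)\rangle\ge1$ on $[1/2,1]^D$, so we may delete this term from $\varphi$. After these deletions, $f=-\varphi/2$ belongs to $\mathcal F$. By Theorem 2 and $N\ge\epsilon^{-D/2}$, the optimum is at most $2\sum_B\operatorname{gap}_f(B)=O(\epsilon)\,w(A)$.

*Rounding.* Add the load constraints over all pieces. The resulting program has $md$ load constraints and optimum $O(\epsilon)\,w(G)$. As in [12], in a basic optimal solution all but at most $md$ bags are either assigned wholly to one machine or wholly unassigned. The wholly assigned bags are regular, and all others are extra. The extra bags have total weight
$$E\le O(\epsilon)\,w(G)+2u\,md=O(\epsilon)\,w(G).$$

*Placing the extra bags.* Give machine $i$ a weight budget of $(E+2mu)\,w(S_i)/w(G)=O(\epsilon)\,w(S_i)$. Place the extra bags one at a time. The unused budget always totals at least $2mu$, so some machine has room for the next bag. ∎

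**Theorem 3.** *Let $0<\epsilon\le m$ and $\Lambda\ge2$. Jobs of skew at most $\Lambda$ have a $(1+\epsilon)$-robust partition into $O((m/\epsilon+\epsilon^{-D/2})\log^D\Lambda)$ bags. This is optimal up to a constant factor if $m\ge\max\{d,3\}$ and $\Lambda\ge\Lambda_0(d)$.*

*Proof.* Run Pack on each cell separately, with $q=1$. The count follows from Lemma 3 and $1\le m/\epsilon$.

Given the speeds, apply Lemma 3 to the restriction of an optimal schedule to each cell. In that cell, the extra bags add at most $O(\epsilon)\,w(S_i)2^{-t_k}$ to resource $k$ of machine $i$, while $p(S_i)_k\ge w(S_i)2^{-t_k}/2$. So every coordinate of every load grows by a factor of at most $1+O(\epsilon)$. Dividing $\epsilon$ by a constant gives the upper bound. The lower bound is Theorem 1(b). ∎

### 4.3 Analysis of the dependence on the predictions

We now remove the assumption on the jobs. The algorithm is instead given a bound $\eta$ on the error.

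**Theorem 4.** *Let $0<\epsilon\le m$ and $\eta\ge2$. For arbitrary jobs and uniform predictions, there is a partition into*
$$O\big((m/\epsilon)\log^D\eta+\epsilon^{-D/2}\log^D(\eta+1/\epsilon)\big)$$
*bags whose ratio is at most $1+\epsilon$ for all speeds of error at most $\eta$. If $m\ge\max\{d,3\}$ and $\eta\ge\Lambda_0(d)$, this is optimal up to a constant factor whenever $\eta\ge1/\epsilon$ or $d=2$.*

*Proof.* We use the predictions only through their consequence $s_{il}\le\eta^2s_{ik}$ for all $i,k,l$. If $S_1,\dots,S_m$ is an optimal schedule with makespan $T$, then
$$w(S_i)\le\sum_lp(S_i)_l\le d\eta^2s_{ik}T\qquad\text{for all }i,k.\tag{4}$$

Let $\epsilon'=\min\{\epsilon,1\}$, and raise every demand $p_{jk}$ to at least $\epsilon'w_j/\eta^2$. By (4), the makespan of this schedule becomes at most $(1+d\epsilon')T$. The jobs now occupy $O(\log^D(\eta/\epsilon'))$ cells.

Let $L=\lceil\log_2\eta^2\rceil$. Put two cells in the same *group* if they have the same $k^*$ and the same values $\min\{t_k,L\}$. There are $O(\log^D\eta)$ groups. Run Pack on each group, with its cells as the pieces. Lemma 3 gives the stated number of bags.

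Apply Lemma 3 to the restriction of the schedule to a group $G$, and consider what the extra bags add to resource $k$ of machine $i$.

- If the cells of $G$ have a common value $t_k<L$, they add $O(\epsilon)\,p(S_i\cap G)_k$, as in Theorem 3.
- Otherwise every job of $G$ has $p_{jk}\le w_j/\eta^2$, and they add $O(\epsilon)\,w(S_i\cap G)/\eta^2$.

Summing over the groups and using (4), the total addition is $O(\epsilon)\,s_{ik}T$. Dividing $\epsilon$ by a constant gives the ratio $1+\epsilon$.

The lower bound is Theorem 1(b) with $\Lambda=\eta$. It matches when $\eta\ge1/\epsilon$, since then $\log(\eta+1/\epsilon)=O(\log\eta)$. It also matches when $d=2$ and $\epsilon\le1$, since then the first term dominates. ∎

**Theorem 5.** *Let $0<\epsilon\le1$ and $\Lambda\ge2$. For jobs of skew at most $\Lambda$ and arbitrary predictions, there is a $1$-consistent and $(1+\epsilon)$-robust partition into $O(m(1/\epsilon+\epsilon^{-D/2})\log^D\Lambda)$ bags. This is optimal up to a constant factor if $m\ge\max\{d,3\}$ and $\Lambda\ge\Lambda_0(d)$.*

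*Proof.* Take an optimal schedule for the predicted speeds. It divides each cell into at most $m$ pieces, one per machine. Run Pack on each cell with these pieces. No bag meets two pieces, so the predicted schedule remains available. The count and the robustness follow as in Theorem 3. The lower bound is Theorem 1(c). ∎

### 4.4 Analysis of the algorithm's running time

**Lemma 4.** *Pack can be implemented in expected polynomial time.*

*Proof.* Only Theorem 2 needs attention. Let $n$ be the number of points. We may assume $N\le n$, since otherwise singletons suffice. The constructions for $D\le2$ are greedy.

For $D\ge3$, we compute the distribution of Lemma 1 by running projected gradient ascent on $g$. In each round, we answer the current $g$ with the bag constructed in the proof of that lemma. The domain has diameter $O(\sqrt n)$ and the gradients have norm $O(1)$, so the average regret after $r$ rounds is $O(\sqrt{n/r})$ [19]. For $r=nN^2$, the uniform distribution on the answers therefore has $\mathbb E[\Gamma(B,g)]=O(V^{-2/D}+1/N)=O(V^{-2/D})$ for every $g$.

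The sampling process succeeds with probability at least $1/2$. We can check the result, because the largest total gap over $\mathcal F$ is the value of a linear program. Its variables are the values and subgradients of $f$ at the points and the barycenters. We repeat until the check succeeds. ∎

Theorem 5 additionally needs a schedule for the predicted speeds. Starting from a $c$-approximate schedule gives consistency $c$.

## 5 Special Cases

### 5.1 As many bags as machines

This is the budget studied in [1, 7].

**Corollary 1.** *Let $\Lambda\ge\Lambda_0(d)$ and $m\ge C\log^D\Lambda$ for a large enough constant $C=C(d)$. With $m$ bags, the optimal robustness for jobs of skew at most $\Lambda$ is $\Theta(\log^D\Lambda)$. This is also the optimal ratio for arbitrary jobs, uniform predictions and a known error bound $\Lambda$.*

*Proof.* Apply Theorems 3 and 4 with $\epsilon$ equal to a large constant times $\log^D\Lambda$. Apply Theorem 1(a) with $b=m$. ∎

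### 5.2 Unrelated machines

Suppose that job $j$ takes time $p_{ji}/s_i$ on machine $i$, where the matrix $(p_{ji})$ is known and the speeds $s_i$ are unknown. This is the case $d=m$ with $s_{ik}=\infty$ for $k\ne i$.

**Corollary 2.** *Fix $m\ge3$, and let $0<\epsilon\le1$ and $\Lambda\ge\Lambda_0(m)$. For jobs of skew at most $\Lambda$ on $m$ unrelated machines, $\Theta((\log\Lambda/\sqrt\epsilon)^{m-1})$ bags are necessary and sufficient for $(1+\epsilon)$-robustness.*

*Proof.* The upper bound is Theorem 3, since $D\ge2$. Constructions 1 and 2 of Appendix A use only the constraint of resource $k$ on the $k$-th machine. They therefore remain valid when its other speeds are infinite. Construction 2 gives the lower bound for small $\epsilon$, and Construction 1 gives it for $\epsilon=\Omega(1)$. ∎

### 5.3 Probability distributions as demands

Theorem 2 also bounds the Le Cam deficiency [11] caused by quantizing a statistical experiment. The same power law is known for the loss in mutual information [10]. Here one quantizer serves every decision problem with bounded loss.

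**Corollary 3.** *Let $P_1,\dots,P_d$ be distributions on a finite set $X$. For every $b\ge1$, there are a map $X\to\{1,\dots,b\}$ and a randomized map back to $X$ whose composition changes each $P_k$ by $O(b^{-2/(d-1)})$ in total variation.*

*Proof.* For $j\in X$, let $p_j=(P_1(j),\dots,P_d(j))$, discarding zero vectors. Let $w_j=\|p_j\|_1$, and let $x_j$ consist of the first $D$ coordinates of $p_j/w_j$. The claim is trivial for bounded $b$. Otherwise, apply Theorem 2 with $N=\Theta(b)$ to obtain at most $b$ bags.

By the minimax theorem, the least sum of the $d$ errors in $\ell_1$, over all randomized maps back, equals
$$\max_{y_j\in[-1,1]^d}\ \sum_j\langle y_j,p_j\rangle-\sum_B\max_j\langle y_j,p(B)\rangle.$$
For fixed $y$, this expression is at most $2\sum_B\operatorname{gap}_f(B)$, where $f(x)=\frac12\max_j\langle y_j,(x,1-\sum_kx_k)\rangle$ belongs to $\mathcal F$. ∎

## Appendix A: Missing Analysis from Section 3

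We prove Theorem 1 by four constructions that share one setup.

**The jobs.** Let $H=\{u\in\mathbb R^d:\sum_ku_k=0\}$ and $H_h=\{u\in H:\|u\|_\infty\le h\}$. Write $e^u=(e^{u_1},\dots,e^{u_d})$. Let $h\ge d$ and $1/\delta\ge2$ be integers. We use three lattices in $H$, each with a density parameter $\nu$:

- $H\cap\mathbb Z^d$, with $\nu=1$;
- $H\cap\delta\mathbb Z^d$, with $\nu=\delta^{-D}$;
- $\{u\in H:u_1\in\delta\mathbb Z,\ u_2,\dots,u_D\in\mathbb Z\}$, with $\nu=1/\delta$.

Let $U$ be the intersection of the chosen lattice with $H_h$. Then $|U|=\Theta(\nu h^D)$, and every unit cube contains $O(\nu)$ points of $U$.

The *base instance* has one *lattice job* $e^u$ for each $u\in U$. It also has $d$ *padding jobs*. The $k$-th has demand $\nu e^{-2h}$ for resource $k$ and $\nu e^{2h}$ for every other resource. All jobs have skew at most $e^{4h}$.

**The speeds.** For $v\in H_{2h}$, define $F_v(p)=\min_kp_ke^{-v_k}$. This function is superadditive. Since $u-v\in H$, we have $F_v(e^u)\le\exp(-\|u-v\|_\infty/D)$. For the $k$-th padding job, the minimum is attained at $k$ and is at most $\nu$. Summing over the base instance gives
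$$\sum_jF_v(p_j)=O(\nu).\tag{5}$$

Let $S$ be a job set containing the padding jobs. The *$v$-machines of $S$* are $d$ machines defined as follows. Send each job to a machine $k$ that attains the minimum in $F_v$, with the $k$-th padding job going to machine $k$. Then set the speed vector of each machine equal to its load.

These machines process $S$ with makespan $1$, and $\sum_ks_{kk}e^{-v_k}=\sum_{j\in S}F_v(p_j)$. Suppose that a family of bags is scheduled on them with makespan $\rho$. Considering resource $k$ on machine $k$ gives
$$\sum_BF_v(p(B))\le\rho\sum_{j\in S}F_v(p_j).\tag{6}$$

For the base instance, the padding jobs ensure that all speeds of the $v$-machines are within a factor $e^{O(h)}$ of the uniform prediction $\nu$, whatever $v$ is. Machines not mentioned in a construction are predicted correctly, and are so slow that using them already gives the claimed ratio. We choose $h=\Theta(\log\Lambda)$ so that all skews and errors are at most $\Lambda$. This is possible for $\Lambda\ge\Lambda_0(d)$.

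**Construction 1: large bags.** Use the first lattice, and take $\mu=\lfloor m/d\rfloor$ copies of the base instance. Among $b$ bags, one contains at least $\mu|U|/b$ lattice jobs. Let $p$ be the sum of these jobs, and let $\gamma=(\prod_kp_k)^{1/d}$. The geometric mean is superadditive, so $\gamma\ge\mu|U|/b$.

Define $v_k=\ln(p_k/\gamma)$. Since $p$ has skew at most $e^{2h}$, we have $v\in H_{2h}$. Moreover $F_v(p)=\gamma$. Give each copy of the base instance its own $v$-machines. The optimum is at most $1$. By (5) and (6), the chosen bag takes time $\Omega(\gamma)=\Omega(mh^D/b)$ wherever it is placed. This proves (a).

**Construction 2: mixed directions.** Use the second lattice and one copy of the base instance.

*Claim.* Let $p=e^u$ and $p'=e^{u'}$ be distinct lattice jobs, and let $v$ be uniform in $H_{2h}$. Then
$$\mathbb E\big[F_v(p+p')-F_v(p)-F_v(p')\big]=\Omega(\delta^2/h^D).$$

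To prove this, choose $k$ and $l$ with $u'_k\ge u_k+\delta$ and $u'_l\le u_l-\delta$. Put $r=u-v$ and $r'=u'-v$. Consider the event
$$r_l-r_k\in[\delta/2,\delta],\qquad r_i-r_k\in[1,2]\quad\text{for all }i\notin\{k,l\}.$$
These conditions force $\|r\|_\infty\le2$, so every $v\in H$ satisfying them lies in $H_{2h}$. The differences $r_i-r_k$ are affine coordinates on $H$, so the event has probability $\Omega(\delta/h^D)$.

On this event, $F_v(p)=e^{r_k}\ge e^{-2}$ and $F_v(p')\le e^{r'_l}\le e^{r_k}$. The quantity in the claim equals
$$\min_i\Big[\big(e^{r_i}-F_v(p)\big)+\big(e^{r'_i}-F_v(p')\big)\Big],$$
and both summands are nonnegative. For $i\ne k$, the first is at least $e^{-2}\delta/2$. For $i=k$, the second is at least $e^{r_k+\delta}-e^{r_k}\ge e^{-2}\delta$. Outside the event, the quantity is nonnegative. This proves the claim.

Suppose that there are at most $|U|/2$ bags. Then we can form at least $|U|/4$ disjoint pairs of lattice jobs, each pair inside one bag. By superadditivity and the claim, some $v$ satisfies
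$$\sum_BF_v(p(B))-\sum_jF_v(p_j)=\Omega(|U|\delta^2/h^D)=\Omega(\nu\delta^2).$$
On the $v$-machines, (5) and (6) give a ratio of $1+\Omega(\delta^2)$. For $\epsilon$ below a small constant, choose $\delta$ to be a sufficiently large multiple of $\sqrt\epsilon$. Then ratio $1+\epsilon$ requires more than $|U|/2=\Omega(\epsilon^{-D/2}h^D)$ bags.

**Construction 3: missing singletons.** Assume $m>d$, and let $\mu=m-d=\Omega(m)$. Use the third lattice, and take $\mu$ copies of the base instance. Suppose that there are at most $\mu|U|/2$ bags. Then for some $u\in U$, at most $\mu/2$ copies of $e^u$ are singleton bags.

Give $\mu$ machines the speed vector $e^u$; their predicted speed is $1$. Let $S$ consist of all jobs other than the copies of $e^u$. The other $d$ machines are the $u$-machines of $S$; their predicted speed is $\mu\nu$. The optimum is at most $1$, and the error is $e^{O(h)}$.

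Consider a schedule of the bags with makespan $\rho<e^\delta<2$. Every job of $S$ exceeds $e^u$ by a factor of at least $e^\delta$ in some coordinate. Hence each of the first $\mu$ machines is empty or holds a single copy of $e^u$, which must be a singleton bag. The other $d$ machines therefore hold all of $S$ and at least $\mu/2$ copies of $e^u$.

We have $F_u(e^u)=1$ and $\sum_{j\in S}F_u(p_j)=O(\mu/\delta)$. Superadditivity and (6) now give $\rho\ge1+\Omega(\delta)$. The same bound is immediate if $\rho\ge e^\delta$. For $\epsilon$ below a small constant, choose $\delta$ to be a sufficiently large multiple of $\epsilon$. Then ratio $1+\epsilon$ requires $\Omega(mh^D/\epsilon)$ bags.

**Proof of (b).** For $\epsilon$ below a small constant, use whichever of Constructions 2 and 3 gives the larger bound. If $m=d\ge3$, Construction 2 suffices, because $m/\epsilon=O(\epsilon^{-D/2})$. For the remaining $\epsilon\le m$, part (a) requires $\Omega(mh^D/(1+\epsilon))$ bags, which is the claimed order.

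**Construction 4 and proof of (c).** In view of (b), it suffices to show that $\Omega(m\epsilon^{-D/2}h^D)$ bags are needed for small $\epsilon$.

Take $m$ copies of the instance of Construction 2. Multiply each job by a scalar in $[1,2]$, chosen so that the first coordinates of all jobs are linearly independent over $\mathbb Q$. Let the predicted speed vector of machine $i$ be the total demand of copy $i$.

For these speeds, the optimal makespan is $1$, and it is attained only if every machine is exactly full. By linear independence, machine $i$ must then receive exactly copy $i$. So every bag of a $1$-consistent partition lies within one copy.

If there are at most $m|U|/2$ bags, we obtain at least $m|U|/4$ disjoint pairs inside bags, each consisting of jobs from distinct lattice points. The claim of Construction 2 still applies, since the scalars only increase its two nonnegative summands. For some $v$, the total excess is therefore $\Omega(m\nu\delta^2)$, while $\sum_jF_v(p_j)=O(m\nu)$.

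On the $v$-machines of the whole job set, (6) gives a ratio of $1+\Omega(\delta^2)$. Choosing $\delta$ as in Construction 2 completes the proof. ∎

## Appendix B: Missing Analysis from Section 4.1

We prove Theorem 2 for $D\le2$. As in Section 4.1, the remaining points have weights below $1$ and total weight at most $N$. By mollification, every member of $\mathcal F$ is a uniform limit of smooth members of $\mathcal F$. So we may assume that $f$ is smooth.

**The case $D=1$.** Cut $[0,1]$ into $N$ equal intervals. In each interval, scan the points in order and close a bag as soon as its weight reaches $1$. This gives at most $2N$ bags, each of weight less than $2$.

A bag spanning $[a,a']$ has gap at most $2(a'-a)(f'(a')-f'(a))$. The spans have disjoint interiors and length at most $1/N$, and $f'$ increases by at most $2$ in total. The total gap is thus at most $4/N$, as required.

**The case $D=2$.** We need total gap $O(1)$. The argument adapts the covering method of Rozenblum [17].

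If the remaining weight is less than $1$, one bag suffices. Otherwise, perturb the points within $[0,1]^2$ so that, from each point, the $\ell_\infty$ distances to the others are positive and distinct. A small enough perturbation changes the total gap by at most $1$.

Let $Q_j$ be the smallest closed axis-parallel square centered at $x_j$ that contains weight at least $1$. It contains weight less than $2$ and lies in $[-1,2]^2$. Repeatedly select the largest square whose center is not yet covered, and make a bag of the uncovered points in it.

Every point $z$ of the plane lies in at most four selected squares. Indeed, suppose that two selected squares contain $z$ and have their centers in the same closed quadrant at $z$. Then the one selected first, being at least as large, contains the center of the other. This is a contradiction. Since each selected square contains weight at least $1$, there are at most $4N$ bags.

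Let $Q=I\times J$ be a selected square of side $a$, and denote partial derivatives by subscripts. By averaging, choose $y_0\in J$ and $x_0\in I$ with
$$\int_If_{11}(x,y_0)\,dx\le\frac1a\int_Qf_{11},\qquad\int_Jf_{22}(x_0,y)\,dy\le\frac1a\int_Qf_{22}.$$
On $Q$ we have
$$f(x,y)=f(x,y_0)+f(x_0,y)-f(x_0,y_0)+\int_{x_0}^x\!\int_{y_0}^yf_{12}.$$
Hence $f$ differs on $Q$ from its tangent plane at $(x_0,y_0)$ by at most
$$\int_Q\big(f_{11}+f_{22}+|f_{12}|\big)\le\frac32\int_Q(f_{11}+f_{22}),$$
where the inequality holds because the Hessian is positive semidefinite.

Affine functions have gap zero, and the bag of $Q$ has weight less than $2$. Its gap is therefore at most $6\int_Q(f_{11}+f_{22})$. By the overlap bound, the total gap is at most
$$24\int_{[-1,2]^2}(f_{11}+f_{22})\le24\cdot12,$$
because the first partial derivatives of $f$ lie in $[-1,1]$. ∎
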